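\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\nm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\title{A short proof of the error bounds for\\ frame approximation with bounded coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Approximation in a frame leads to an ill-conditioned Gram system, and solving it by a truncated singular value decomposition (TSVD) may produce large coefficients. Adcock and Seifi introduced two adaptive methods, ASVD1 and ASVD2, that control the coefficients, and they proved error bounds for both. In this paper we derive these bounds, with no further hypotheses and no loss in the constants, from one application of the triangle inequality. Neither adaptive method needs an estimate of its own. Under the hypotheses of the respective bounds, ASVD1 is at least as accurate as a TSVD with a suitably raised threshold, and ASVD2 is identical to the TSVD. The same inequality gives the coefficient bounds and the limiting behaviour, and it weakens the hypotheses for ASVD2.
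\end{abstract}

\noindent
\textbf{Keywords:} frames, truncated singular value decomposition, regularization, error bounds

\vspace{1pc}
\noindent
\textbf{AMS subject classifications:} 42C15, 41A65, 65F22

\section{Introduction}

Many approximation problems, such as those posed on irregular domains, come with a natural frame but no convenient basis. The price of working with a redundant frame is an ill-conditioned linear system. Adcock and Huybrechs \cite{AH1,AH2} showed that a Truncated Singular Value Decomposition (TSVD) of this system is accurate nonetheless, although its coefficients may be very large until the function is resolved. To prevent this growth, Adcock and Seifi \cite{AS} let the choice of singular values depend on the function. Their main theorem \cite[Thm.\ 5.1]{AS} bounds the error of the two resulting nonlinear methods.

The purpose of this paper is to give a simpler proof of that theorem. We show that it follows from one fact about the linear TSVD, used at the right threshold.

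\subsection{Background}

Let $\Phi=\{\phi_n\}_{n\in I}$ be a frame for a complex, separable Hilbert space $\rH$. Thus $I$ is countable and there are constants $0<A\le B<\infty$ with
\begin{equation}\label{frame}
A\nm{f}^2\le\sum_{n\in I}|\ip{f}{\phi_n}|^2\le B\nm{f}^2,\qquad\forall f\in\rH.
\end{equation}
Given a set $I_N\subset I$ of $N$ indices, define $\cT_N:\bbC^N\to\rH$ by $\cT_N\bm z=\sum_{n\in I_N}z_n\phi_n$. The normal equations for minimizing $\nm{f-\cT_N\bm x}$ are
\begin{equation}\label{gram}
\bm G_N\bm x=\bm y,\qquad \bm G_N=\cT_N^*\cT_N,\qquad \bm y=\cT_N^*f.
\end{equation}
The TSVD with threshold $t>0$ solves \eqref{gram} using only the singular values greater than $t$. We write $\bm x^t$ for its coefficients and $\cP_N^tf=\cT_N\bm x^t$ for the approximation.

The methods of \cite{AS} start from the TSVD with a threshold $\epsilon>0$ and have a second parameter $c>0$. ASVD1 removes those singular components of $\bm x^\epsilon$ whose modulus exceeds $c\nm{\bm y}$. ASVD2 removes as few components as it can while bringing the norm of the remainder down to at most $c\nm{\bm y}$.

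The error analysis in \cite[\S6]{AS} has several stages. One lemma bounds the error in terms of the largest discarded singular value, and another bounds the coefficients in terms of the smallest retained one. A third estimate controls the individual singular components of $\bm y$. Finally, for each adaptive method in turn, an inequality for the discarded singular values is derived and solved.

\subsection{New contributions}

We replace these stages by the inequality
\begin{equation}\label{keyintro}
\sqrt{\nm{f-\cP_N^tf}^2+t\nm{\bm x^t}^2}\le\nm{f-\cT_N\bm z}+\sqrt t\,\nm{\bm z},\qquad\forall t>0,\ \bm z\in\bbC^N.
\end{equation}
The left-hand side is a norm of $f$, and \eqref{keyintro} comes from the triangle inequality for that norm. We then treat $t$ as a free parameter. If $t\ge\epsilon$ and $\nm{\bm x^t}\le c\nm{\bm y}$, then ASVD1 keeps every component of $\bm x^t$, so it is at least as accurate as $\cP_N^tf$. Taking the smallest $t\ge\epsilon$ for which \eqref{keyintro} guarantees this gives exactly the ASVD1 bound of \cite{AS}. For ASVD2 even less is needed: the hypothesis of its bound in \cite{AS} already forces $\nm{\bm x^\epsilon}\le c\nm{\bm y}$, so the method removes nothing.

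The argument also gives somewhat more. A factor of $2$ disappears from the hypothesis for ASVD2. As a result, the limiting bounds of \cite[Thm.\ 5.6]{AS} hold for ASVD2 when $c>1/A$, rather than $c>2/A$, and the constant $1/A$ cannot be lowered in general. The limiting bound on the distance to the frame coefficients, which takes a separate spectral calculation in \cite{AS}, follows from \eqref{keyintro} by completing a square.

\subsection{Remarks}

Dropping either term on the left of \eqref{keyintro} leaves a known bound. These two bounds, and the splitting $f=(f-\cT_N\bm z)+\cT_N\bm z$ that we also use, are due to Adcock and Huybrechs \cite[\S5.3]{AH1}. Short matrix treatments are found in \cite[Lem.\ 3.3]{AZ} for the error and in \cite[App.\ A]{Wu} for both bounds. Herremans and Huybrechs \cite[\S3.3]{HH} treat the TSVD and Tikhonov regularization together by means of related estimates. Our proof of \eqref{keyintro} is an instance of a standard argument from interpolation theory, in which two endpoint bounds for a linear map give a bound by a $K$-functional \cite{BL}. Our contribution is the reduction of the adaptive methods to the TSVD, together with the use of the joint form \eqref{keyintro}. None of the works just mentioned is needed to follow the proofs.

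Like the theory in \cite{AS}, our results concern the square system \eqref{gram}, a positive threshold $\epsilon$ and exact arithmetic. Theorem and section numbers in citations refer to the arXiv versions.

\section{Preliminaries}

\subsection{Frames}

The following textbook facts \cite{Chr} are needed only for the limiting behaviour. The synthesis operator $\cT:\ell^2(I)\to\rH$, $\cT\bm z=\sum_{n\in I}z_n\phi_n$, is bounded, and $\cS=\cT\cT^*$ is invertible with $\nm{\cS^{-1}}\le1/A$. The \textit{frame coefficients} of $f$ are $\bm a=\cT^*\cS^{-1}f$. They satisfy
\begin{equation}\label{framecoef}
\cT\bm a=f,\qquad A\nm{\cS^{-1}f}^2\le\nm{\bm a}^2=\ip{f}{\cS^{-1}f}\le\nm{f}^2/A,
\end{equation}
where the first inequality is \eqref{frame} applied to $\cS^{-1}f$. When we let $N\to\infty$, the sets $I_N$ are assumed to increase to $I$.

\subsection{The singular system}

Fix an orthonormal basis $\{\bm v_n\}_{n\in I_N}$ of eigenvectors of $\bm G_N$, with eigenvalues $\sigma_n\ge0$, and put $\xi_n=\cT_N\bm v_n$. Then $\ip{\xi_n}{\xi_m}=\ip{\bm G_N\bm v_n}{\bm v_m}=\sigma_n\delta_{n,m}$. When $\sigma_n>0$, the component along $\bm v_n$ of a solution of \eqref{gram} is
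\[
\alpha_n(f)=\frac{\ip{\bm y}{\bm v_n}}{\sigma_n}=\frac{\ip{f}{\xi_n}}{\sigma_n}.
\]

\section{Adaptive SVD frame approximations}

This section recalls the constructions of \cite[\S3]{AS}.

\subsection{Projections}

A set $\Lambda\subseteq\{n\in I_N:\sigma_n>0\}$ of retained indices determines coefficients and an approximation,
\[
\bm x_\Lambda=\sum_{n\in\Lambda}\alpha_n(f)\bm v_n,\qquad \cP_\Lambda f=\cT_N\bm x_\Lambda=\sum_{n\in\Lambda}\alpha_n(f)\xi_n.
\]
Since $f-\cP_\Lambda f$ is orthogonal to $\xi_n$ for each $n\in\Lambda$, Pythagoras' theorem gives
\begin{equation}\label{pyth}
\nm{\bm x_\Lambda}^2=\sum_{n\in\Lambda}|\alpha_n(f)|^2,\qquad
\nm{f-\cP_\Lambda f}^2=\nm{f}^2-\sum_{n\in\Lambda}\sigma_n|\alpha_n(f)|^2.
\end{equation}
Hence enlarging $\Lambda$ can only increase the coefficient norm and can only decrease the error. The choice $\Lambda^t=\{n\in I_N:\sigma_n>t\}$ yields $\bm x^t$ and $\cP_N^tf$.

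\subsection{Methods}

\begin{definition}\label{d:methods}
Let $\epsilon,c>0$ and $f\in\rH$. The three methods retain the following sets $\Lambda$.
\begin{itemize}
\item \textit{TSVD}: the set $\Lambda^\epsilon$.
\item \textit{ASVD1}: the set of $n\in\Lambda^\epsilon$ with $|\alpha_n(f)|\le c\nm{\bm y}$.
\item \textit{ASVD2}: a largest subset $\Lambda\subseteq\Lambda^\epsilon$ with $\nm{\bm x_\Lambda}\le c\nm{\bm y}$.
\end{itemize}
\end{definition}

The theorems below hold for any choice of the basis $\{\bm v_n\}$ and any way of breaking ties in ASVD2.

\section{Examples}\label{s:examples}

Two examples, which play no part in the proofs, show why the results need hypotheses. In both, $\{e_n\}_{n\ge0}$ is an orthonormal basis of $\rH$ and $I_N=\{0,\dots,N-1\}$. The Gram matrix is diagonal, and we take the $\bm v_n$ to be the coordinate vectors.

\subsection{A value of $c$ that is too small}\label{ss:ex1}

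Let $\phi_n=\sqrt A\,e_n$ and $f=e_0$, and suppose that $\epsilon<A$. Then $\nm{\bm y}=\sqrt A$, and the only nonzero component is $\alpha_0(f)=1/\sqrt A$. The TSVD is exact. If $c<1/A$, however, both adaptive methods discard this component, and their error is $1$ for every $N$.

\subsection{Many small components}\label{ss:ex2}

Let $c=2$, $0<\epsilon\le1/16$ and $N=17$. Take $\phi_0=e_0$ and $\phi_n=\sqrt{2\epsilon}\,e_n$ for $1\le n\le16$, and append an orthonormal basis to obtain a frame. For $f=\phi_0+\frac12\sum_{n=1}^{16}\phi_n$ we have $c^2\nm{\bm y}^2=4+64\epsilon^2\le17/4$. The set $\Lambda=\{1,\dots,16\}$ gives $\nm{\bm x_\Lambda}^2=4$, while every other set with at least $16$ elements gives at least $19/4$. Therefore ASVD2 discards $\phi_0$ and has error $1$. This happens even though $\bm z=(1,0,\dots,0)$ satisfies $\nm{f-\cT_N\bm z}=\sqrt{8\epsilon}$ and $c\nm{\bm y}-\nm{\bm z}\ge1$.

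\section{Theoretical analysis}\label{s:theory}

Throughout this section $\epsilon,c>0$ and $f\in\rH$ are fixed. All proofs are given in \S\ref{s:proofs}.

\subsection{Main results}

\begin{theorem}\label{t:err}
Let $\bm z\in\bbC^N$.
\begin{enumerate}[label=(\alph*)]
\item The TSVD satisfies
\begin{equation}\label{errT}
\nm{f-\cP_\Lambda f}\le\nm{f-\cT_N\bm z}+\sqrt\epsilon\,\nm{\bm z}.
\end{equation}
\item If $\nm{\bm z}<c\nm{\bm y}$, then ASVD1 satisfies
\begin{equation}\label{err1}
\nm{f-\cP_\Lambda f}\le\nm{f-\cT_N\bm z}+\max\left\{\sqrt\epsilon,\frac{\nm{f-\cT_N\bm z}}{c\nm{\bm y}-\nm{\bm z}}\right\}\nm{\bm z}.
\end{equation}
\item If
\begin{equation}\label{hyp2}
\nm{f-\cT_N\bm z}/\sqrt\epsilon+\nm{\bm z}\le c\nm{\bm y},
\end{equation}
then ASVD1 and ASVD2 both select $\Lambda=\Lambda^\epsilon$, and so both satisfy \eqref{errT}.
\end{enumerate}
\end{theorem}

This contains all of \cite[Thm.\ 5.1]{AS}. Parts (a) and (b) are its first two assertions. Its third assertion is that ASVD2 satisfies
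\[
\nm{f-\cP_\Lambda f}\le\nm{f-\cT_N\bm z}+\max\left\{\sqrt\epsilon,\frac{\nm{f-\cT_N\bm z}}{c\nm{\bm y}-\nm{f-\cT_N\bm z}/\sqrt\epsilon-2\nm{\bm z}}\right\}\nm{\bm z}
\]
whenever the denominator is positive. Positivity of the denominator implies \eqref{hyp2}, and the maximum is at least $\sqrt\epsilon$, so this follows from (c).

Next we state the coefficient bounds, which are those of \cite[Thm.\ 5.2]{AS}.

\begin{theorem}\label{t:coef}
Each of the three methods satisfies
\begin{equation}\label{coef}
\nm{\bm x_\Lambda}\le\nm{f-\cT_N\bm z}/\sqrt\epsilon+\nm{\bm z},\qquad\forall\bm z\in\bbC^N.
\end{equation}
In addition, $\nm{\bm x_\Lambda}\le c\sqrt{BN}\nm{f}$ for ASVD1 and $\nm{\bm x_\Lambda}\le c\sqrt B\nm{f}$ for ASVD2.
\end{theorem}

\subsection{Error behaviour}

Theorem \ref{t:err}(c) shows that the ASVD2 bound of \cite{AS} applies only when that method reduces to the TSVD. Some such restriction is necessary: for small $\epsilon$, ASVD2 violates \eqref{err1} in the example of \S\ref{ss:ex2}. Thus ASVD1 has the better error bound, while ASVD2 has the better coefficient bound. Our proof shows that one obtains both by raising the threshold until the coefficients are small enough. Regularization by a prescribed bound on the solution is a classical idea; see, for instance, \cite{Mil}.

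\begin{proposition}\label{p:both}
Among the nested sets $\Lambda^t$, $t\ge\epsilon$, let $\Lambda$ be the largest with $\nm{\bm x_\Lambda}\le c\nm{\bm y}$. Then $\nm{\bm x_\Lambda}\le c\sqrt B\nm{f}$, and \eqref{err1} holds for all $\bm z\in\bbC^N$ with $\nm{\bm z}<c\nm{\bm y}$.
\end{proposition}

Such a set exists because $\Lambda^t$ is empty for large $t$.

\subsection{Limiting behaviour}

\begin{theorem}\label{t:lim}
Suppose that $c>1/A$. Then there is an $N_0$ such that TSVD, ASVD1 and ASVD2 give the same coefficients for all $N\ge N_0$. Moreover, if $\bm a$ denotes the frame coefficients of $f$ and $\bm a_\Lambda\in\ell^2(I)$ is $\bm x_\Lambda$ padded with zeros, then
\begin{enumerate}[label=(\roman*)]
\item $\limsup_{N\to\infty}\nm{\bm x_\Lambda}\le\nm{\bm a}$,
\item $\limsup_{N\to\infty}\nm{\bm a-\bm a_\Lambda}\le\sqrt{\epsilon/A}\,\nm{\bm a}$,
\item $\limsup_{N\to\infty}\nm{f-\cP_\Lambda f}\le\sqrt\epsilon\,\nm{\bm a}$.
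\end{enumerate}
\end{theorem}

The bounds (i)--(iii) appear in \cite[Thm.\ 5.6]{AS}, where ASVD2 requires $c>2/A$. The example of \S\ref{ss:ex1} has $\sqrt\epsilon\,\nm{\bm a}=\sqrt{\epsilon/A}<1$, so (iii) can fail for both adaptive methods whenever $c<1/A$. We stress that $N_0$ depends on $f$, $\epsilon$, $c$ and the truncated frames, and may be very large. The theorem therefore does not rule out the erratic behaviour of ASVD2 that was observed in \cite[\S4.1]{AS} for small $c$ and finite $N$.

\section{Proofs of the main results}\label{s:proofs}

We begin with \eqref{keyintro}.

\begin{lemma}\label{l:key}
For all $t>0$, $f\in\rH$ and $\bm z\in\bbC^N$,
\[
\sqrt{\nm{f-\cP_N^tf}^2+t\nm{\bm x^t}^2}\le\nm{f-\cT_N\bm z}+\sqrt t\,\nm{\bm z}.
\]
\end{lemma}

\begin{proof}
The left-hand side is $\nm{\cL f}$, where $\cL:\rH\to\rH\oplus\bbC^N$ is the linear map $f\mapsto(f-\cP_N^tf,\sqrt t\,\bm x^t)$. By \eqref{pyth},
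\[
\nm{\cL g}^2=\nm{g}^2-\sum_{\sigma_n>t}(\sigma_n-t)|\alpha_n(g)|^2\le\nm{g}^2,\qquad\forall g\in\rH.
\]
For $g=\cT_N\bm z=\sum_n\ip{\bm z}{\bm v_n}\xi_n$ we have $\nm{g}^2=\sum_n\sigma_n|\ip{\bm z}{\bm v_n}|^2$, and $\alpha_n(g)=\ip{\bm z}{\bm v_n}$ when $\sigma_n>0$. The same identity then reads
\[
\nm{\cL\cT_N\bm z}^2=\sum_{n\in I_N}\min\{\sigma_n,t\}|\ip{\bm z}{\bm v_n}|^2\le t\nm{\bm z}^2.
\]
Now use $\nm{\cL f}\le\nm{\cL(f-\cT_N\bm z)}+\nm{\cL\cT_N\bm z}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:err}]
Write $\rho=\nm{f-\cT_N\bm z}$. For every $t>0$, Lemma \ref{l:key} gives
\begin{equation}\label{two}
\nm{f-\cP_N^tf}\le\rho+\sqrt t\,\nm{\bm z},\qquad\nm{\bm x^t}\le\rho/\sqrt t+\nm{\bm z}.
\end{equation}

(a) Take $t=\epsilon$.

(b) Let $\sqrt t$ be the maximum in \eqref{err1}. Then $t\ge\epsilon$ and $\nm{\bm x^t}\le\rho/\sqrt t+\nm{\bm z}\le c\nm{\bm y}$. In particular $|\alpha_n(f)|\le c\nm{\bm y}$ for all $n\in\Lambda^t$, so $\Lambda\supseteq\Lambda^t$. By \eqref{pyth}, $\nm{f-\cP_\Lambda f}\le\nm{f-\cP_N^tf}\le\rho+\sqrt t\,\nm{\bm z}$.

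(c) By \eqref{two} and \eqref{hyp2}, $\nm{\bm x^\epsilon}\le c\nm{\bm y}$. Hence neither method removes an index from $\Lambda^\epsilon$.
\end{proof}

This completes the proof of the main theorem. The other results come from the same lemma.

\begin{proof}[Proof of Theorem \ref{t:coef}]
Each method has $\Lambda\subseteq\Lambda^\epsilon$, so $\nm{\bm x_\Lambda}\le\nm{\bm x^\epsilon}$ and \eqref{coef} follows from \eqref{two}. Definition \ref{d:methods} gives $\nm{\bm x_\Lambda}\le c\sqrt N\nm{\bm y}$ for ASVD1 and $\nm{\bm x_\Lambda}\le c\nm{\bm y}$ for ASVD2. Finally, $\nm{\bm y}\le\sqrt B\nm{f}$ by \eqref{frame}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:both}]
The coefficient bound again follows from $\nm{\bm y}\le\sqrt B\nm{f}$. The threshold $t$ chosen in the proof of Theorem \ref{t:err}(b) has $t\ge\epsilon$ and $\nm{\bm x^t}\le c\nm{\bm y}$. Thus $\Lambda\supseteq\Lambda^t$, and \eqref{err1} follows as before.
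\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lim}]
We may assume that $f\ne0$. Take $\bm z=\{a_n\}_{n\in I_N}$, so that $\cT_N\bm z\to f$ and $\nm{\bm z}\to\nm{\bm a}$ as $N\to\infty$. The left-hand side of \eqref{hyp2} then tends to $\nm{\bm a}$, and by \eqref{framecoef} and \eqref{frame},
\[
\nm{\bm a}\le\nm{f}/\sqrt A<c\sqrt A\nm{f}\le\lim_{N\to\infty}c\nm{\bm y}.
\]
So \eqref{hyp2} holds for all large $N$, and the three methods then agree by Theorem \ref{t:err}(c). Writing $d_N=\nm{f-\cP_\Lambda f}$, we obtain from Lemma \ref{l:key} that
\begin{equation}\label{lim}
d_N^2/\epsilon+\nm{\bm x_\Lambda}^2\le\nm{\bm a}^2+o(1),
\end{equation}
which gives (i) and (iii). For (ii), let $h=\cS^{-1}f$. Since $\bm a=\cT^*h$, we have $\ip{\bm a-\bm a_\Lambda}{\bm a}=\ip{f-\cP_\Lambda f}{h}$. Therefore, by \eqref{lim},
\begin{align*}
\nm{\bm a-\bm a_\Lambda}^2
&=\nm{\bm x_\Lambda}^2-\nm{\bm a}^2+2\operatorname{Re}\ip{\bm a-\bm a_\Lambda}{\bm a}\\
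&\le-d_N^2/\epsilon+2d_N\nm{h}+o(1)\le\epsilon\nm{h}^2+o(1).
\end{align*}
As $\nm{h}^2\le\nm{\bm a}^2/A$ by \eqref{framecoef}, this proves (ii).
\end{proof}

\small
\begin{thebibliography}{9}

\bibitem{AH1}
B.~Adcock and D.~Huybrechs.
\newblock Frames and numerical approximation.
\newblock {\em SIAM Rev.}, 61(3):443--473, 2019. arXiv:1612.04464.

\bibitem{AH2}
B.~Adcock and D.~Huybrechs.
\newblock Frames and numerical approximation {II}: generalized sampling.
\newblock {\em arXiv:1802.01950}, 2018.

\bibitem{AS}
B.~Adcock and M.~Seifi.
\newblock Frame approximation with bounded coefficients.
\newblock {\em arXiv:2001.00983}, 2020.

\bibitem{BL}
J.~Bergh and J.~L\"ofstr\"om.
\newblock {\em Interpolation Spaces: An Introduction}.
\newblock Springer, Berlin, 1976.

\bibitem{Chr}
O.~Christensen.
\newblock {\em An Introduction to Frames and {R}iesz Bases}.
\newblock Birkh\"auser, 2nd edition, 2016.

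\bibitem{AZ}
V.~Copp\'e, D.~Huybrechs, R.~Matthysen, and M.~Webb.
\newblock The {AZ} algorithm for least squares systems with a known incomplete generalized inverse.
\newblock {\em arXiv:1912.03648}, 2019.

\bibitem{HH}
A.~Herremans and D.~Huybrechs.
\newblock Function approximation in numerically rank-deficient bases.
\newblock {\em arXiv:2501.07470}, 2025.

\bibitem{Mil}
K.~Miller.
\newblock Least squares methods for ill-posed problems with a prescribed bound.
\newblock {\em SIAM J. Math. Anal.}, 1(1):52--74, 1970.

\bibitem{Wu}
P.-Y. Wu.
\newblock Numerical stability of extended-domain spectral collocation: floating-point regularization and an equilibrium law for the frame constants.
\newblock {\em arXiv:2610.13222}, 2026.

\end{thebibliography}

\end{document}
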